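# On the set of solutions reached by a truncated Gauss-Newton method for underdetermined nonlinear least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which solutions of an underdetermined system $f(x)=0$, $f:\mathbb R^n\to\mathbb R^m$, a truncated Gauss-Newton method can reach from a fixed point $x_0$. The inner residuals are subject only to $\|r_k\|\le\theta\|f(x_k)\|^\nu$, where $\nu\in[1,2]$, $\theta>0$, and $\theta<1$ if $\nu=1$. Let $f$ be analytic, let $x_0$ be close to a full-rank solution outside a proper analytic subset, and let the direction of $f(x_0)$ stay away from an exceptional cone. We prove that the set of limits has, at all scales and up to constant factors, the covering numbers of a box with sides $\|f(x_0)\|^{e_j(\nu)}$. The exponents are piecewise polynomial in $\nu$ and independent of $\theta$. For generic $f$ the set has interior in the solution manifold, and we compute the first $\min\{n-m,\,m^2(m+3)/2\}$ exponents and bound the others.

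*Mathematics Subject Classification.* 65H10, 65K05, 93B03.

*Key words and phrases.* Underdetermined systems, truncated Gauss-Newton method, reachable set, ball-box estimate.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ with $p:=n-m\ge1$. We study the least squares problem
$$\min_{x\in\mathbb R^n}\tfrac12\|f(x)\|^2 \tag{1.1}$$
near a point of $S:=\{x\mid f(x)=0\}$ at which $f'$ has full row rank. There $S$ is a manifold of dimension $p$, so a convergent method also selects one solution among many.

The Gauss-Newton (GN) method $x_{k+1}=x_k-f'(x_k)^\dagger f(x_k)$ has a well developed convergence theory in this setting; see [3, 7, 13]. To reduce its cost, Bao, Li, Shen, Yao and Guu [2] proposed solving the $m\times m$ system $f'(x_k)f'(x_k)^Ts=-f(x_k)$ only approximately. Bao, Guu, Wang, Hu and Li [1] analyzed the following version, which we state with a constant forcing term and no stopping test.

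**Algorithm 1.1**

**Step 0:** Fix $x_0$, $\nu\in[1,2]$ and $\theta>0$, with $\theta<1$ if $\nu=1$. Put $k:=0$.

**Step 1:** Pick any $s_k\in\mathbb R^m$ for which $r_k:=f(x_k)+f'(x_k)f'(x_k)^Ts_k$ obeys
$$\|r_k\|\le\theta\|f(x_k)\|^\nu. \tag{1.2}$$

**Step 2:** Put $x_{k+1}:=x_k+f'(x_k)^Ts_k$, increase $k$ by one and return to Step 1.

We call any resulting sequence a *run*. By [1, Theorem 3.3], runs starting near a full-rank solution converge to some point of $S$ (for small $\theta$ if $\nu=1$), with order $\nu$ if $\nu>1$. Our question is which points these are. Put
$$R(x_0):=\{\lim x_k\mid \{x_k\}\text{ is a run from }x_0\},\qquad \delta:=\|f(x_0)\|.$$
For affine $f$ the truncation has no effect on the limit. All steps lie in one row space, and $R(x_0)$ is the projection of $x_0$ onto $S$. Any spread of $R(x_0)$ is therefore a joint effect of truncation and nonlinearity.

The estimates of [1] place $R(x_0)$ in a ball of radius $O(\delta)$. For the exact method, Beyn [4] showed that the limit map is smooth and that its fibres meet $S$ orthogonally, and Zhang [15] deduced that it defines a second-order retraction. Pes and Rodriguez [11] modify the iteration in order to select a minimal-norm solution. These works do not describe the effect of truncation on the limit.

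Related questions arise in control theory. Lie algebra ranks govern accessibility in discrete time (Jakubczyk and Sontag [6]) and the conservation laws of gradient flows [9]; see [8] for finite gradient steps. In continuous time, the size of reachable sets is given by the ball-box theorem of Nagel, Stein and Wainger [10] and its extension by Street [12]. For $\nu>1$ our situation is different, because each step offers only $m$ parameters and acts on a smaller scale than its predecessor.

We determine the size of $R(x_0)$ for analytic $f$. Let $\mathcal N(A,\eta)$ be the least number of balls of radius $\eta$ covering $A$. Theorem 3.5 gives an integer $q\le p$ and exponents $e_1(\nu)\le\dots\le e_q(\nu)$, independent of $\theta$, such that
$$\mathcal N(R(x_0),\eta)\asymp\prod_{j=1}^q\Big(1+\frac{\delta^{e_j(\nu)}}{\eta}\Big)\qquad\text{for all }\eta>0. \tag{1.3}$$
This holds for $x_0$ near any full-rank solution outside a proper analytic subset. If $m>1$ and $\nu>1$, the lower bound also requires the direction of $f(x_0)$ to stay away from an algebraic cone.

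For generic $f$, Theorem 4.1 shows that $q=p$, so that truncation alone fills an open set of solutions. It also gives
$$e_j(\nu)=(1+\nu)\,\nu^{\lceil j/m\rceil-1}\qquad\text{for } j\le\min\{p,m^2\},$$
and a three-term formula up to $j=m^2(m+3)/2$. For $\nu=2$ and $p\le m^2$, the box thus has $m$ sides $\delta^3$, then $m$ sides $\delta^6$, then $m$ sides $\delta^{12}$, and so on until there are $p$ sides. For an ellipsoid with distinct axes, a single equation, the sides are $\delta^{1+\nu+\dots+\nu^j}$, $1\le j\le n-1$. The dimension statement is in the spirit of [6]. To our knowledge, (1.3) and the exponents are new.

Section 2 collects the tools and introduces coordinates adapted to the algorithm. Section 3 proves (1.3), and Section 4 computes the exponents.

## 2. Preliminaries and auxiliary results

We use two properties of globally subanalytic sets, a class closed under first-order definitions [5]. In a subanalytic family, the number of connected components of the members is bounded. A subanalytic map on a subset of $\mathbb R^j$ is $C^1$ on an open subset of its domain whose complement in the domain is null. The first lemma is a variant of estimates of Vitushkin and Yomdin (see [14]).

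**Lemma 2.1.** *Let $E(y,\zeta)\in\mathbb R^p$ be analytic near a product $Q\times W$ of compact boxes. For a closed box $B\subseteq Q$ with sides $\ell_i$, and index sets with $|I|=|J|$, put*
$$\Delta_{IJ}:=\Big|\det\frac{\partial E_I}{\partial y_J}\Big|\prod_{i\in J}\ell_i,\qquad \Delta_{\emptyset\emptyset}:=1 .$$
*There is a constant $C$ such that, for all $B$, $\zeta\in W$ and $\eta>0$,*
$$C^{-1}\max_{I,J}\eta^{-|I|}\inf_B\Delta_{IJ}\le\mathcal N(E(B,\zeta),\eta)\le C\max_{I,J}\eta^{-|I|}\sup_B\Delta_{IJ}.$$

*Proof.* We suppress $\zeta$. All sets and maps below belong to fixed subanalytic families.

Suppose that $\inf_B\Delta_{IJ}>0$, and freeze the variables outside $J$. Then $E_I$ has finite fibres, whose cardinality is uniformly bounded. The area formula gives $\operatorname{vol}E_I(B)\ge C^{-1}\inf_B\Delta_{IJ}$, and the lower bound follows.

For the upper bound, let $\varphi:E_I(B)\to B$ select the lexicographically least preimage. Since $E_I\circ\varphi$ is the identity, the Cauchy-Binet formula gives, almost everywhere,
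$$1=\sum_J\det\frac{\partial E_I}{\partial y_J}(\varphi)\,\det\varphi_J'.$$
A fibre of $\varphi_J$ has boundedly many isolated points, so $\int|\det\varphi_J'|\le C\prod_{i\in J}\ell_i$. Hence
$$\operatorname{vol}E_I(B)\le C\max_J\sup_B\Delta_{IJ}. \tag{2.1}$$

Put $A:=E(B)$ and take a randomly translated cubic grid of mesh $\eta$. In each closed cube meeting $A$, choose a face $F$ of least dimension that meets $A$, and let $L$ be its affine hull. Since $A$ misses the relative boundary of $F$, the relative interior of $F$ contains a component of $A\cap L$. A face belongs to at most $2^p$ cubes, and $A\cap L$ has boundedly many components. Thus the number of cubes meeting $A$ is at most $C$ times the number of flats of the grid meeting $A$. For the flats obtained by fixing the coordinates in $I$, the mean of this number is $\eta^{-|I|}\operatorname{vol}E_I(B)$. Now apply (2.1). □

The following is a special case of [12, Theorem 1.2]. For fields spanning the tangent space it is due to [10].

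**Proposition 2.2.** *Let $Y_1,\dots,Y_q$ be smooth, pointwise independent vector fields near $x^*\in\mathbb R^p$, and let $\omega_i\ge1$ be integers. Suppose that each $[Y_i,Y_j]$ is a smooth combination of the $Y_l$ with $\omega_l\le\omega_i+\omega_j$. Let $\rho(z,z')$ be the infimum of those $t>0$ for which an absolutely continuous curve on $[0,1]$ joins $z$ to $z'$ with velocity $\sum c_iY_i$, $|c_i|\le t^{\omega_i}$. Then there is $C$ such that, for $z$ near $x^*$ and small $t$,*
$$\{z'\mid\rho(z,z')<t\}\subseteq\Big\{\exp\Big(\sum u_iY_i\Big)z\ \Big|\ |u_i|\le Ct^{\omega_i}\Big\}.$$

Concatenation of curves shows that $\rho$ satisfies the triangle inequality.

From now on we assume that
$$f\text{ is real analytic near }\hat x\in S,\text{ and }f'(\hat x)\text{ has full row rank.} \tag{2.2}$$
Let $U$ be a sufficiently small neighbourhood of $\hat x$ in $S$, identified with an open ball of $\mathbb R^p$ by an analytic chart. The identification changes covering numbers by bounded factors. Constants $c,C>0$, and the meaning of "near $x^*$", may depend on $f$, $x^*$, $\nu$, $\theta$ and on a fixed number $N$ of steps. The constants never depend on $x_0$, on $\eta$ or on the run.

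By the implicit function theorem, for $x$ near $U$ and small $y'$ there is a unique small $s$ with $f(x+f'(x)^Ts)=y'$. Put
$$T(x,y'):=x+f'(x)^Ts,\qquad \pi(x):=T(x,0).$$
The map $\pi$ is an analytic retraction onto $S$, so $(y,z):=(f(x),\pi(x))$ are analytic coordinates near $U$. In these coordinates $T(\cdot,y')$ has the form
$$(y,z)\longmapsto\big(y',\Psi_{y,y'}(z)\big),\qquad \Psi_{y,0}=\Psi_{y,y}=\mathrm{id}.$$
The last two identities imply that, for a bilinear map $\beta_z$ depending analytically on $z$,
$$\Psi_{y,y'}(z)=z+\beta_z(y-y',y')+O(\|(y,y')\|^3). \tag{2.3}$$
If $\|y'\|\le C\|y\|$, Taylor's formula shows that the step from $x$ to $T(x,y')$ has inner residual
$$r=y'-\tfrac12f''(x)[d,d]+O(\|y\|^3),\qquad d:=f'(x)^\dagger(y'-y). \tag{2.4}$$
We write $(y_k,z_k)$ for the coordinates of $x_k$.

**Lemma 2.3.** *Let $x^*\in U$. There is $\lambda<1$ such that, for $x_0$ near $x^*$, every run stays within $C\delta$ of $x_0$, converges to some $\bar x\in S$, and satisfies*
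$$z_{k+1}=\Psi_{y_k,y_{k+1}}(z_k),\qquad \|y_{k+1}\|\le\min\{\lambda\|y_k\|,\,C\|y_k\|^\nu\},\qquad \|\bar x-z_k\|\le C\|y_k\|^2.$$
*The set $R(x_0)$ is compact and connected.*

*Proof.* While $x_k$ is near $x^*$, (1.2) gives $\|s_k\|\le C\|y_k\|$. Hence $x_{k+1}=T(x_k,y_{k+1})$ and $y_{k+1}=r_k+O(\|y_k\|^2)$. This proves the bound on $y_{k+1}$. By induction the steps decay geometrically and have total length at most $C\delta$. Summing (2.3) gives the bound on $\bar x-z_k$.

Finally, write $r_k=\theta\|y_k\|^\nu v_k$ with $\|v_k\|\le1$. The convergence is uniform in $(v_k)$, so $\bar x$ is a continuous function on a product of closed balls. □

## 3. Covering estimates for the limit set of Algorithm 1.1

We first define the exponents. For a finite sequence $\mathbf y=(y_0,\dots,y_N)$ of small vectors, $N\ge1$, put
$$G_{\mathbf y}:=\Psi_{y_{N-1},y_N}\circ\dots\circ\Psi_{y_0,y_1},\qquad \Xi(\mathbf y):=(\partial_{y_1}G_{\mathbf y})\circ G_{\mathbf y}^{-1}.$$
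The columns $\Xi^1,\dots,\Xi^m$ of $\Xi$ are vector fields in $z$. With the shift $\sigma\mathbf y:=(y_1,y_2,\dots)$, we have
$$\partial_{y_{k+1}}G_{\mathbf y}=\Xi(\sigma^k\mathbf y)\circ G_{\mathbf y}. \tag{3.1}$$

Appending zeros to $\mathbf y$ changes neither $G_{\mathbf y}$ nor $\Xi(\mathbf y)$. The Taylor series for different $N$ therefore combine into formal series
$$\Xi^l(\mathbf y)=\sum_aV^l_a\,\mathbf y^a .$$
Here $a=(a_0,a_1,\dots)$ has finitely many nonzero entries $a_k\in\mathbb N^m$, and the $V_a^l$ are analytic vector fields on $U$. For an integer $\omega$, let $\mathfrak g_\omega$ be the real span of the $V_a^l$ with $|a|+1=\omega$. By (2.3),
$$\mathfrak g_1=\{0\},\qquad \dim\mathfrak g_2\le m^2, \tag{3.2}$$
since $\mathfrak g_2$ is contained in the span of the $m^2$ coefficient fields of $\beta$.

Give the monomial $\mathbf y^a$ the *weight* $w_a(\nu):=\sum_k|a_k|\nu^k$. For a series $H$ whose coefficients are analytic functions on $U$, let $v_\nu(H)$ be the least weight of a term whose coefficient is not identically zero. These series form an integral domain, and $v_\nu$ is a valuation on it.

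Let $\mathcal M$ be the matrix with $p$ rows and with columns
$$y_{k+1,1}\,\Xi^l(\sigma^k\mathbf y),\qquad k\ge0,\quad 1\le l\le m,$$
in lexicographic order of $(k,l)$. The scalar $y_{k+1,1}$, the first coordinate of $y_{k+1}$, only serves to add the weight $\nu^{k+1}$. Define $q:=\operatorname{rank}\mathcal M$, $\alpha_0:=0$ and, for $1\le j\le q$,
$$\alpha_j(\nu):=\min\{v_\nu(H)\mid H\text{ is a }j\times j\text{ minor of }\mathcal M\},\qquad e_j:=\alpha_j-\alpha_{j-1}. \tag{3.3}$$
These quantities do not involve $\theta$. By the Cauchy-Binet formula they do not depend on the chart.

**Lemma 3.1.** *One has $e_1\le\dots\le e_q$. For each $j\le q$ there are finitely many nonzero terms $c(z)\mathbf y^a$ of $j\times j$ minors of $\mathcal M$ such that $\alpha_j$ is the minimum of their weights $w_a$ throughout $[1,2]$.*

*Proof.* Fix $\nu$ and a finite submatrix containing a minimizing minor of each order. Perform Gaussian elimination on rows and columns over the field of fractions, always with a pivot of least valuation. All multipliers have nonnegative valuation, so the least valuation of the minors of each order is preserved. The result is diagonal, and its nonzero entries have nondecreasing valuations. These are $e_1,\dots,e_q$.

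Among the polynomials $w_a$ of all nonzero terms of $j\times j$ minors, choose $P_0$ with least value at $1$. Let $P$ be another one. If $P(1)\ge P_0(2)$, then $P\ge P_0$ on $[1,2]$. The same holds if $\deg P\ge P_0'(2)$, because then
$$P(\nu)\ge P(1)+(\nu-1)\deg P\ge P_0(1)+(\nu-1)P_0'(2)\ge P_0(\nu).$$
Only finitely many polynomials with nonnegative integer coefficients remain. □

Going through $\mathfrak g_2,\mathfrak g_3,\dots$ in order, select from the $V_a^l$ a maximal family $Y_1,\dots,Y_{q'}$ with $Y_1\wedge\dots\wedge Y_{q'}\not\equiv0$. Thus $Y_i\in\mathfrak g_{\omega_i}$ with $\omega_1\le\dots\le\omega_{q'}$. Where this wedge product is nonzero, Cramer's rule shows that
$$\text{each field in }\mathfrak g_\omega\text{ is an analytic combination of the }Y_i\text{ with }\omega_i\le\omega. \tag{3.4}$$

**Lemma 3.2.** *One has $[\mathfrak g_\omega,\mathfrak g_{\omega'}]\subseteq\mathfrak g_{\omega+\omega'}$. Moreover, $q'=q$ and $e_j(1)=\omega_j$.*

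*Proof.* For finite sequences of length at least two, let $\mathbf y*\mathbf y':=(\mathbf y,0,\mathbf y')$, and use the same notation for multi-indices. We have $G_{\mathbf y*\mathbf y'}=g\circ G_{\mathbf y}$ with $g:=G_{\mathbf y'}\circ\Psi_{0,y_0'}$. Hence $\Xi^i(\mathbf y*\mathbf y')$ is the push-forward of $\Xi^i(\mathbf y)$ by $g$. Since $\partial_{y'_{1,l}}g=\Xi^l(\mathbf y')\circ g$, differentiation yields
$$\partial_{y'_{1,l}}\Xi^i(\mathbf y*\mathbf y')=[\Xi^i(\mathbf y*\mathbf y'),\Xi^l(\mathbf y')].$$
Comparing the coefficients of $\mathbf y^a(\mathbf y')^b$, we obtain
$$[V_a^i,V_b^l]+\sum_{0\ne c\le b}[V^i_{a*c},V^l_{b-c}]\in\mathfrak g_{|a|+|b|+2}.$$
Induction on $|b|$ proves the first assertion.

Expand the wedge product of $j$ columns of $\mathcal M$ multilinearly. By (3.4), a nonzero term requires $j\le q'$ and has degree at least $\omega_1+\dots+\omega_j$.

Conversely, let $j\le q'$ and write $Y_i=V^{l_i}_{a^{(i)}}$. Take the sequence $\mathbf y^{(j)}*\dots*\mathbf y^{(1)}$, with blocks long enough to carry the $a^{(i)}$. Consider the coefficient of $\prod_i(\mathbf y^{(i)})^{a^{(i)}}$ in
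$$\bigwedge_{i=1}^j\Xi^{l_i}(\mathbf y^{(i)}*\dots*\mathbf y^{(1)}).$$
The $i$th factor involves only the blocks $1,\dots,i$. Suppose that the first $i-1$ factors have used up their own monomials, contributing $Y_1,\dots,Y_{i-1}$. Then the $i$th factor must supply a divisor of $(\mathbf y^{(i)})^{a^{(i)}}$. By (3.4), a proper divisor has as coefficient a combination of $Y_1,\dots,Y_{i-1}$, and contributes zero. By induction, the coefficient sought is $Y_1\wedge\dots\wedge Y_j\not\equiv0$. Restoring the $j$ scalar factors in the columns of $\mathcal M$, we get a nonzero term of degree $\omega_1+\dots+\omega_j$. □

Let $\Sigma\subset U$ be the set on which $Y_1\wedge\dots\wedge Y_q$, or one of the finitely many coefficients $c(z)$ of Lemma 3.1, vanishes. It is a proper analytic subset, independent of $\nu$ and $\theta$. Fix $x^*\in U\setminus\Sigma$. By Lemma 3.2, (3.4) and the theorem of Frobenius, the $Y_i$ are tangent to an analytic foliation with $q$-dimensional leaves near $x^*$. We work in a foliation chart.

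For $0<\delta<1$, put $\Pi(\eta):=\prod_{j\le q}(1+\delta^{e_j}/\eta)$. Since the $e_j$ are nondecreasing,
$$\max_{0\le j\le q}\delta^{\alpha_j}\eta^{-j}\le\Pi(\eta)\le2^q\max_{0\le j\le q}\delta^{\alpha_j}\eta^{-j}. \tag{3.5}$$
We also need a consequence of Taylor's theorem. Let $H(y_0,\dots,y_N;z)$ be analytic with $v_\nu(H)\ge\mu$, and let $P$ be the sum of its terms of weight $\mu$, evaluated at $z=x^*$. Then
$$H(\mathbf y;z)=\delta^\mu\big(P(\mathbf u)+o(1)\big)\qquad\text{for }y_k=\delta^{\nu^k}u_k, \tag{3.6}$$
as $\delta\to0$ and $z\to x^*$, uniformly for bounded $\mathbf u=(u_0,\dots,u_N)$.

**Lemma 3.3.** *For $x_0\notin S$ near $x^*$, the set $R(x_0)$ lies in the leaf through $z_0$, and $\mathcal N(R(x_0),\eta)\le C\,\Pi(\eta)$ for all $\eta>0$.*

*Proof.* The curve $t\mapsto\Psi_{y_k,ty_{k+1}}(z_k)$, $0\le t\le1$, joins $z_k$ to $z_{k+1}$ with velocity $\Xi(y_k,ty_{k+1})y_{k+1}$. By (3.4), each $\Xi^l(y,y')$ is a combination of the $Y_i$, and the coefficient of $Y_i$ has no Taylor terms of degree less than $\omega_i-1$. The velocity is therefore
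$$\sum_ic_iY_i\qquad\text{with }|c_i|\le C\|y_k\|^{\omega_i}. \tag{3.7}$$
This proves the first assertion. We may assume that $q\ge1$.

*Case 1: $\nu=1$.* By (3.7) and Lemma 2.3, $\rho(z_0,z_k)\le C\sum_i\|y_i\|\le C\delta$ for all $k$. Proposition 2.2 applies by Lemma 3.2. It places $R(x_0)$ in a uniformly Lipschitz image of a box with sides $C\delta^{\omega_j}$. Since $\omega_j=e_j(1)$, the bound follows.

*Case 2: $\nu>1$.* Choose $N\geq 1$ with $\nu^N\ge e_q$. By Lemma 2.3, for every run, $(y_1,\dots,y_N)$ lies in a box $B$ whose sides in the variable $y_k$ have length $C\delta^{\nu^k}$. Moreover, the limit is within $\delta^{e_q}$ of $z_N=G_{\mathbf y}(z_0)$.

Apply Lemma 2.1 to $E:=G_{\mathbf y}(z_0)$, with parameter $\zeta=(y_0,z_0)$. By (3.1), (3.3) and (3.6), we have $\sup_B\Delta_{IJ}\le C\delta^{\alpha_{|I|}}$ if $|I|\le q$, while $\Delta_{IJ}=0$ if $|I|>q$. In view of (3.5), this proves the bound for $\eta\ge\eta_0:=\delta^{e_q}$.

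For $\eta<\eta_0$, the part of a leaf inside a ball of radius $\eta_0$ is covered by $C(\eta_0/\eta)^q$ balls of radius $\eta$. It remains to note that $\Pi(\eta_0)(\eta_0/\eta)^q\le2^q\Pi(\eta)$. □

**Lemma 3.4.** *There is a proper algebraic cone $Z\subset\mathbb R^m$, depending on $x^*$ and $\nu$, with the following property. For each compact set $\mathcal K$ of unit vectors disjoint from $Z$, there is $c>0$ such that*
$$\mathcal N(R(x_0),\eta)\ge c\,\Pi(\eta)\qquad\text{for all }\eta>0,$$
*whenever $x_0\notin S$ is close enough to $x^*$ and $f(x_0)/\delta\in\mathcal K$. If $m=1$ or $\nu=1$, then $\mathcal K$ may be the whole unit sphere. For every $x_0\notin S$ near $x^*$, the set $R(x_0)$ has nonempty interior in its leaf.*

*Proof.* The case $q=0$ is trivial. Fix $1\le j\le q$. By the choice of $\Sigma$, some $j\times j$ minor of $\mathcal M$ has a term of weight $\alpha_j$ whose coefficient is nonzero at $x^*$. Let $I,J$ be its rows and columns. Let $H$ be this minor with the scalar factors $y_{k+1,1}$ removed, and put $\mu:=v_\nu(H)$.

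Choose $N$ so that the chosen term of $\mathcal M$, including these factors, involves only $y_0,\dots,y_{N-1}$. If $\nu=2$, require also $2^N>\mu$. Set $y_k=0$ for $k>N$. The polynomial $P$ in (3.6) is then nonzero and weighted homogeneous. Hence
$$Z_j:=\{u_0\mid P(u_0,\cdot)\equiv0\}$$
is a proper algebraic cone. We take $Z:=\bigcup_jZ_j$.

We next construct runs with prescribed values $y_k=\delta^{\nu^k}u_k$ for $1\le k\le N$, where $u_0=f(x_0)/\delta$. Put
$$\chi(u):=\begin{cases}0,&\nu<2,\\ \tfrac12f''(x^*)[f'(x^*)^\dagger u,f'(x^*)^\dagger u],&\nu=2.\end{cases}$$
Let $\Omega$ be the open set of all $\mathbf u$ such that $u_N\ne0$ and
$$\|u_{k+1}-\chi(u_k)\|<\theta\|u_k\|^\nu\qquad(0\le k<N).$$
By (2.4), the steps $x_{k+1}=T(x_k,y_{k+1})$ have residuals
$$r_k=\delta^{\nu^{k+1}}\big(u_{k+1}-\chi(u_k)+o(1)\big)\qquad\text{as }x_0\to x^*,$$
uniformly on compact subsets of $\Omega$. On any such subset they satisfy (1.2) once $x_0$ is close to $x^*$.

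These steps can be completed to a run. If $\nu<2$, the further step to $T(x_N,0)$ has residual $O(\|y_N\|^2)$ and is admissible. Thus $E:=G_{\mathbf y}(z_0)$ belongs to $R(x_0)$.

If $\nu=2$, continue with exact GN steps. Their limit $\pi_\infty(y,z)$ is analytic. Indeed, the GN map extends holomorphically to a complex neighbourhood of $x^*$. There its step is $O(\|f\|)$ and the new value of $f$ is $O(\|f\|^2)$, so its iterates converge uniformly near $x^*$. In this case put $E:=\pi_\infty(y_N,G_{\mathbf y}(z_0))\in R(x_0)$. Since $\pi_\infty(0,z)=z$ and $J$ contains no coordinate of $y_N$, the $(I,J)$ minors of $E$ and $G_{\mathbf y}(z_0)$ differ by $O(\|y_N\|)=o(\delta^\mu)$.

In both cases, (3.1) and (3.6) give
$$\det\frac{\partial E_I}{\partial y_J}=\delta^\mu\big(P(\mathbf u)+o(1)\big). \tag{3.8}$$

The section of $\Omega$ over any unit vector $u_0$ is open and nonempty. If $u_0\notin Z$, it contains a point at which $P\ne0$. Hence it contains a closed cube that stays in $\Omega\cap\{P\ne0\}$ under small changes of $u_0$. Finitely many such cubes serve all $u_0\in\mathcal K$. On the corresponding boxes in the variables $y_k$, (3.8) gives $\inf\Delta_{IJ}\ge c\,\delta^{\alpha_j}$. By Lemma 2.1,
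$$\mathcal N(R(x_0),\eta)\ge c\,\delta^{\alpha_j}\eta^{-j}.$$
Since $j$ is arbitrary, (3.5) gives the lower bound.

If $m=1$, a proper algebraic cone contains no unit vector. For general $m$, we may repeat the argument with the shifted minor $H(\sigma\mathbf y)$. It does not involve $y_0$, so no direction is excluded, and $\alpha_j$ is replaced by $\nu\alpha_j$. For $\nu=1$ nothing is lost. For any $\nu$, taking $j=q$ yields a map of rank $q$ with values in $R(x_0)$, which proves the last assertion. □

Lemmas 3.1, 3.3 and 3.4 together prove the main result.

**Theorem 3.5.** *Assume (2.2). There exist an integer $0\le q\le n-m$, continuous piecewise polynomial functions $e_1\le\dots\le e_q$ on $[1,2]$, given by (3.3), and a proper analytic subset $\Sigma$ of $U$ with the following properties. Let $x^*\in U\setminus\Sigma$, $\nu\in[1,2]$ and $\theta>0$, with $\theta<1$ if $\nu=1$. Write $\delta=\|f(x_0)\|$.*

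(i) *For all $x_0\notin S$ near $x^*$, the set $R(x_0)$ lies in a $q$-dimensional analytic submanifold of $S$ and has nonempty interior in it.*

(ii) *There is $C$ such that, for all $x_0\notin S$ near $x^*$ and all $\eta>0$,*
$$\mathcal N(R(x_0),\eta)\le C\prod_{j=1}^q\Big(1+\frac{\delta^{e_j(\nu)}}{\eta}\Big).$$

(iii) *There is a proper algebraic cone $Z\subset\mathbb R^m$ such that, for every compact set $\mathcal K$ of unit vectors disjoint from $Z$, the reverse inequality holds with a positive constant, for all $\eta>0$ and all $x_0\notin S$ close enough to $x^*$ with $f(x_0)/\delta\in\mathcal K$. No direction needs to be excluded if $m=1$ or $\nu=1$.*

**Remark 3.6.** Let $q\ge1$. Since $R(x_0)$ is compact and connected, under the conditions of (iii) we obtain
$$\operatorname{diam}R(x_0)\asymp\delta^{e_1},\qquad \operatorname{vol}_qR(x_0)\asymp\delta^{e_1+\dots+e_q}.$$
For the first estimate take $\eta$ comparable to $\delta^{e_1}$, and for the second let $\eta\to0$. The set $R(x_0)$ increases with $\theta$, while the exponents do not depend on $\theta$. The theorem therefore also covers variable forcing terms $\theta_k$, as in [1], provided that $0<\inf\theta_k\le\sup\theta_k<\infty$, and $\sup\theta_k<1$ if $\nu=1$.

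## 4. Computation of the exponents

For $j\ge1$, put $K_j:=\lceil j/m\rceil$ and
$$\underline e_j:=\begin{cases}\nu^{K_j}+\nu^{K_j-1},&j\le m^2,\\ \nu^{K_j}+\nu^{K_j-1}+\nu^{K_j-m-1},&j>m^2,\end{cases}\qquad\quad \overline e_j:=\nu^{K_j}+\sum_{t\ge0:\ \binom{m+t}{t}\le K_j}\nu^{K_j-\binom{m+t}{t}}.$$
The two agree for $j\le m^2(m+3)/2$. We say that a property holds for *generic* $f$ if it holds whenever a certain nonzero polynomial in finitely many Taylor coefficients of $f$ at $\hat x$ does not vanish.

**Theorem 4.1.** *Assume (2.2), and let $\nu\in[1,2]$.*

(i) *For every $f$ and $j\le q$, one has $\alpha_j\ge\underline e_1+\dots+\underline e_j$.*

(ii) *For generic $f$, one has $q=n-m$ and $\alpha_j\le\overline e_1+\dots+\overline e_j$ for all $j\le q$. The genericity condition does not depend on $\nu$.*

*Consequently, for generic $f$,*
$$e_j=\underline e_j\qquad\text{for }j\le\min\{n-m,\ m^2(m+3)/2\},$$
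*and, for all $j\le n-m$ and $\nu>1$,*
$$|e_j-\underline e_j|\le m\Big(\frac{\nu}{\nu-1}\Big)^2\nu^{K_j-(m+1)(m+2)/2}. \tag{4.1}$$

*Proof.* (i) Take $j$ columns of $\mathcal M$, in their natural order. The $i$th has shift index $k\ge K_i-1$. A term of their wedge product that takes a monomial of degree $t_i$ from the $i$th series $\Xi^l$ has weight at least $\sum_i(\nu+t_i)\nu^{K_i-1}$. By (3.2), if the term is nonzero, then all $t_i\ge1$, and at most $m^2$ of them equal $1$. Its weight is therefore at least
$$(1+\nu)\sum_{i\le j}\nu^{K_i-1}+\sum_{i\le j-m^2}\nu^{K_i-1}=\sum_{i\le j}\underline e_i .$$

(ii) Let $\hat x=0$. For generic $f$, the last $p$ coordinates form a chart of $S$. The series $\Xi$ is built from $f$ by differentiation, composition and implicit solution. So each coefficient of a minor of $\mathcal M$, evaluated at $0$, is a rational function of finitely many Taylor coefficients of $f$. It suffices to find, for each $j\le p$, one $f$ and one term of a $j\times j$ minor that is nonzero at $0$ and whose weight polynomial is $\overline e_1+\dots+\overline e_j$.

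List the nonconstant monomials in $m$ variables as $\phi_1,\phi_2,\dots$, with degrees $g_1\le g_2\le\cdots$. Let $h(\xi)$ be the $p\times m$ matrix whose row $(i-1)m+l$, $1\le l\le m$, has $\phi_i(\xi)$ in position $l$ and zeros elsewhere. For small $\tau$, consider
$$f(\xi,\zeta):=\xi+\tau h(\xi)^T\zeta,\qquad(\xi,\zeta)\in\mathbb R^m\times\mathbb R^p.$$
Near $0$ we have $S=\{\xi=0\}$, and $f'(\xi,\zeta)^Ts=(s+O(\tau),\,\tau h(\xi)s)$. A step from level $y$ to level $y'$ thus adds $\tau h(y)(y'-y)+O(\tau^2)$ to $\zeta$. In particular, $z=\zeta-\tau h(y)y+O(\tau^2)$, and so
$$\Psi_{y,y'}(z)=z+\tau\big(h(y)-h(y')\big)y'+O(\tau^2).$$
It follows that
$$\Xi(\mathbf y)=\tau\big(h(y_0)+\tilde h(y_1,y_2)\big)+O(\tau^2),$$
where the entries in row $c$ of $\tilde h$ are homogeneous of degree $g_{K_c}$.

Fix a transcendental $\nu\in(1,2)$. Consider the coefficient of $\tau^j$ in the leading $j\times j$ minor of $[\Xi(\mathbf y),\Xi(\sigma\mathbf y),\dots]$. By the rearrangement inequality, each product in this determinant has weight at least
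$$\mu:=\sum_{c=1}^jg_{K_{j+1-c}}\,\nu^{K_c-1}.$$
The inequality is strict if the product uses an entry of $\tilde h$.

Let $n_l$ be the number of indices $c\le j$ congruent to $l$ modulo $m$. With $\tilde h$ omitted, the determinant factors as
$$\pm\prod_{l=1}^m\det\big[\phi_i(y_{k-1})\big]_{1\le i,k\le n_l}.$$
The terms of each factor are distinct monomials, so the $l$th factor has valuation $\sum_{k\le n_l}g_{n_l+1-k}\nu^{k-1}$. For $c=(k-1)m+l$ we have $K_c=k$ and $K_{j+1-c}=n_l+1-k$. Hence these valuations add up to $\mu$.

For small $\tau\ne0$, the corresponding minor of $\mathcal M$ therefore has a term, nonzero at $0$, of weight
$$\sum_{l=1}^m\Gamma(n_l),\qquad \Gamma(K):=\sum_{k=1}^K(\nu+g_{K+1-k})\nu^{k-1}.$$
Passing from $j-1$ to $j$ raises one $n_l$ from $K_j-1$ to $K_j$. With $g_0:=0$,
$$\Gamma(K_j)-\Gamma(K_j-1)=\nu^{K_j}+\sum_{i=1}^{K_j}(g_i-g_{i-1})\nu^{K_j-i}=\overline e_j,$$
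because $g_i$ increases, by one, exactly at the indices $i=\binom{m+t}{t}$. The term has weight $\overline e_1+\dots+\overline e_j$ at a transcendental $\nu$, and hence identically. This proves (ii).

Finally, (i) and (ii) give
$$0\le\alpha_j-\sum_{i\le j}\underline e_i\le\sum_{i\le j}(\overline e_i-\underline e_i).$$
The right side vanishes for $j\le m^2(m+3)/2$. In general, summing two geometric series bounds it by the right side of (4.1). Taking differences in $j$ completes the proof. □

In the following example all exponents can be found in every dimension. With a single equation, the continuous gradient and Newton flows follow one curve and select one solution. The truncated method nevertheless reaches an open subset of $S$.

**Proposition 4.2.** *Let $f(x)=\frac12(x^TAx-1)$, where $A$ is an $n\times n$ diagonal matrix with distinct positive entries, $n\ge2$. Let $\hat x\in S$ have no zero coordinate. Then $q=n-1$ and*
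$$e_j(\nu)=1+\nu+\dots+\nu^j\qquad(1\le j\le n-1).$$

*Proof.* By continuity it suffices to treat $1<\nu<2$. We may choose $\theta$ freely. Take $x^*\in U\setminus\Sigma$ with no zero coordinate, and put $b_i:=1+\nu+\dots+\nu^{i-1}$.

For $x_0$ near $x^*$, the vectors $Ax_0,\dots,A^nx_0$ form a uniformly well conditioned basis. Write $x=x_0+\sum_{i=1}^n t_iA^ix_0$. Since $Ax_0=\nabla f(x_0)$, the manifold $S$ is locally a uniformly Lipschitz graph over $(t_2,\dots,t_n)$.

A run satisfies $x_{k+1}=(I+s_kA)x_k$. Its limit is $x_0+\sum_{i\ge1}c_iA^ix_0$, where $c_i$ is the $i$th elementary symmetric function of $(s_k)$. We have
$$|c_i|\le\prod_{k<i}\sum_{l\ge k}|s_l|.$$
By Lemma 2.3, $|c_i|\le C\delta^{b_i}$ for $i\le n$, and $|c_i|\le C\delta^{b_n}(C\delta)^{i-n}$ for $i>n$. Hence $|t_i|\le C\delta^{b_i}$ on $R(x_0)$.

Conversely, take the point of $S$ with prescribed $t_i\in[\delta^{b_i},2\delta^{b_i}]$, $2\le i\le n$. Then $|t_1|\asymp\delta$. Put $t_0:=1$ and $\lambda_k:=t_{k+1}/t_k$, so that $|\lambda_k|\asymp\delta^{\nu^k}$ for $0\le k<n$. Consider
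$$F(\lambda):=\sum_{i=0}^n(-1)^it_i\lambda^{n-i}.$$
At $\lambda=\lambda_k/2$ and $\lambda=2\lambda_k$, the terms $i=k,k+1$ dominate as $\delta\to0$. Their sum is $(-1)^kt_k\lambda^{n-k-1}(\lambda-\lambda_k)$, which changes sign. Thus $F$ has real roots $s_0,\dots,s_{n-1}$ with $|s_k|\asymp\delta^{\nu^k}$, and the steps with these $s_k$ end at the prescribed point.

From $f(x_n)=0$ and $f(x_{k+1})-f(x_k)=s_k\|Ax_k\|^2+O(s_k^2)$ we get $|f(x_k)|\asymp\delta^{\nu^k}$ for $k<n$. Therefore
$$|r_k|\le|f(x_{k+1})|+Cs_k^2\le C|f(x_k)|^\nu,$$
and the steps form a run for a large fixed $\theta$.

In the coordinates $(t_2,\dots,t_n)$, the set $R(x_0)$ thus lies between two boxes with sides comparable to $\delta^{b_2},\dots,\delta^{b_n}$. Compare this with Theorem 3.5 at $\eta=\delta^t$ and let $\delta\to0$. We obtain $\sum_j(t-e_j)_+=\sum_{i\ge2}(t-b_i)_+$ for all $t>0$, which identifies $q$ and the $e_j$. □

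**Remark 4.3.** Theorem 3.5 compares $R(x_0)$ with a box through its covering numbers, and does not assert in general that it contains such a box. It concerns all residuals allowed by (1.2); a particular inner solver selects one point of $R(x_0)$. For $j>m^2(m+3)/2$, the generic exponents are characterized by (3.3) and bounded by Theorem 4.1, but we have no closed formula for them.
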